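# Which physics can a shared edge flux represent? Universal meshfree conservation laws from random node labels

Claude

*Autonomous unpublished manuscript*

## Abstract

MEEC-Net represents an unknown conservation law by one flux kernel shared by all edges of a point cloud, and its error analysis presupposes that an exact kernel exists. We determine which uniformly monotone laws $\sigma(\mu,u,\nabla u)$ can be approximated by a monotone edge kernel, uniformly over regular meshfree complexes. Without node labels, these are exactly the laws $A(\mu,u)\nabla u+A_0(\mu,u)$, with $A$ acting on the components of $u$. This excludes anisotropic diffusion, elasticity, and every nonlinearity in the gradient. If each node carries an independent random label, then for systems every law can be approximated, whether or not it has an energy. For scalar equations, exactly the laws with a convex energy can be approximated. A single kernel serves all geometries, all sufficiently fine resolutions and all regular Hodge stars, and the stencil size does not grow with the number of points. Solutions are approximated in the discrete energy norm, and fluxes weakly.

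## 1 Introduction

A learned flux law is valuable because it can be carried to point clouds on which it was never trained. The meshfree exterior calculus (MEEC) of Shaffer, Kinch, Hsieh and Trask [1] is designed for this. It places moment-matched weights on an $\epsilon$-ball graph, and MEEC-Net learns a single kernel that turns the states at the two ends of an edge into a flux. The error bound of [1] measures the distance from this kernel to an exact one, and is read there as a universal approximation statement.

Whether such a kernel exists is left open, and there are two reasons for doubt. An edge observes one directional derivative, while a constitutive law depends on the whole gradient. Also, MEEC fixes only two moments of each stencil, while a nonlinear kernel responds to all of them. The same kernel can therefore describe different physics on different clouds.

We settle the question for uniformly monotone laws $\sigma(p,F)$, where $p=(\mu,u)$ and $F=\nabla u$. A law is *transferable* if, for each tolerance, one kernel reproduces its solutions and fluxes on all sufficiently fine regular complexes (Definition 2).

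| Kernel inputs | Transferable laws |
|---|---|
| No labels | exactly $\sigma=A(p)F+A_0(p)$ |
| Random labels, scalar equation | exactly $\sigma=\nabla_F\mathcal W(p,F)$ |
| Random labels, system | all |

*Contributions:*

**1. Circuit synthesis** (§4.1). For systems, any finite monotone table of gradients and fluxes is the response of a circuit of two-terminal monotone elements. In the scalar case this holds for cyclically monotone tables.

**2. Emulation on an unknown stencil** (§4.2). Random labels let a shared kernel embed copies of this circuit in the cloud. The embedding uses only the two moments that MEEC enforces.

**3. Universality and its converse** (§4.3). We prove all three rows of the table. The dependence on the gradient need not be small relative to the background diffusion.

**4. Consequences** (§5). The result applies to tanh networks, to every quasi-uniform cloud with suitable weights, and to nonlinear small-strain elasticity.

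## 2 Related Work

**Conservative meshfree learning.** Conservative and consistent point-cloud operators are constructed in [1–4], and learned fluxes on graph complexes appear in [5]. We take the weights as given and ask which laws a kernel can express without seeing them.

**Pair interactions and realizability.** Pair potentials under the Cauchy–Born rule obey the Cauchy relations [6], and bond-based peridynamics has a related limitation [7]. It is classical that relaxation between several species can lift these relations [8]. Milton and Cherkaev [9] and Camar-Eddine and Seppecher [10] showed that designed microstructures realize all linear elasticity tensors. Linear network responses are characterized in [11]. Approximation theorems for the input–output maps of nonlinear resistive networks are proved in [12, 13]. In these realizability results the designer chooses the geometry or the wiring. Here the weighted graph is chosen after the kernel, and the target may be both nonlinear and nonreciprocal.

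**Random features and monotonicity.** Random node features are known to increase the expressive power of graph networks [14, 15], and we borrow that idea. Those networks pass arbitrary hidden vectors through many layers. Ours has only the physical unknown at each node and one monotone conservation law. Monotone networks go back to Minty [16]. Our error estimate combines oscillating test functions [17] with a monotonicity defect in the sense of Fitzpatrick [18]; see [19] for related methods in homogenization. The circuits use the familiar diode gate for a maximum, and the symmetric–skew splitting behind the Debrunner–Flor extension theorem (see [20]).

## 3 Background and Problem Setting

**Continuum laws.** Let $d\ge2$. We consider
$$-\nabla\cdot\sigma(p,\nabla u)=f,\qquad p=(\mu,u)\in\mathbb R^{\ell}\times\mathbb R^n .$$
A *law* is a $C^2$ map $\sigma$ with values in $\mathbb R^{n\times d}$ such that, for some $\alpha>0$,
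$$(\sigma(p,F)-\sigma(p,F')):(F-F')\ge\alpha|F-F'|^2\quad\text{for all }p,F,F'.$$
Let $\mathcal P_R=[-R,R]^{\ell+n}$, let $\Pi$ be the projection onto it, and let $L_R$ be the Lipschitz constant of $\sigma$ in $u$ on $\mathcal P_R\times\{|F|\le R\}$.

An *$R$-instance* is a field $p=(\mu,u)\in C^3$ on a closed ball $\mathbb B$ of radius $\rho\le R$, with derivatives of orders $0$ to $3$ bounded by $R$, and with
$$4\rho L_R\le\alpha. \tag{1}$$
It determines the flux $\Sigma=\sigma(p,\nabla u)$ and the forcing $f=-\nabla\cdot\Sigma$. Condition (1) plays the role of the contraction hypothesis in [1], but it restricts only the dependence on $u$. It is void if $\sigma$ does not depend on $u$. The physical domain is any subset of $\mathbb B$ and enters only through the cloud.

**Complexes.** A *complex* consists of points $x_1,\dots,x_N$, split into interior nodes $I$ and boundary nodes $B$, volumes $m_i>0$ for $i\in I$, and weights $a_{ij}=a_{ji}\ge0$ that vanish unless $0<|x_j-x_i|\le\epsilon$. We multiply volumes and weights by a common factor so that $\sum_I m_i=1$, and write
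$$w_{ij}=\epsilon^2a_{ij},\qquad W_i=\sum_jw_{ij},\qquad z_{ij}=\frac{x_j-x_i}{\epsilon}.$$
The MEEC moment conditions are $\sum_jw_{ij}z_{ij}=0$ and $\sum_jw_{ij}z_{ij}z_{ij}^\top=2m_i\,\mathrm{Id}$. We allow a small defect in them.

**Definition 1.** A complex is *$(\kappa,\eta)$-regular* if there are vectors $\tilde z_{ij}=-\tilde z_{ji}$ and a set $I_0\subset I$ of bulk nodes such that:

- **(R1)** For $i\in I$,
$$\sum_jw_{ij}\tilde z_{ij}=0,\qquad \sum_jw_{ij}|\tilde z_{ij}-z_{ij}|^2\le\eta^2m_i,\qquad\Big|\sum_jw_{ij}z_{ij}z_{ij}^\top-2m_i\,\mathrm{Id}\Big|\le\eta m_i .$$
- **(R2)** For $i,j\in I_0$, we have $Nm_i\ge1/\kappa$, $NW_i\le\kappa$ and $Nw_{ij}\le\eta$.
- **(R3)** $\epsilon\le\eta$ and $\sum_{i\notin I_0}(W_i+1/N)\le\eta$.

Every MEEC complex with nonnegative weights satisfies (R1) with $\tilde z=z$. Condition (R2) says that the bulk is quasi-uniform and that no single edge dominates a stencil. Condition (R3) leaves room for a boundary layer. Nothing is assumed about third or higher moments. Regular complexes exist on all fine quasi-uniform clouds (§5).

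**Cochain notation.** For a nodal field $v$, put $\bar v_{ij}=(v_i+v_j)/2$ and $(Dv)_{ij}=(v_j-v_i)/\epsilon$. Edge fields carry the inner product $\langle\tau,\xi\rangle=\frac12\sum_{i,j}w_{ij}\tau_{ij}\cdot\xi_{ij}$ and its norm $\|\cdot\|$. A matrix field $\Phi$ defines the cochain $(\Phi z)_{ij}=\Phi(\bar x_{ij})z_{ij}$. Let $V_0$ be the $\mathbb R^n$-valued nodal fields that vanish on $B$. If $\tau_{ji}=-\tau_{ij}$, then
$$\langle\tau,Dv\rangle=-\epsilon^{-1}\sum_iv_i\cdot\sum_jw_{ij}\tau_{ij}. \tag{2}$$

**Kernels.** Give the nodes independent labels $s_i$, uniform on $\{1,\dots,Q\}$. A function of $(s,s',z,\xi)$ is *odd* if it changes sign under $(s,s',z,\xi)\mapsto(s',s,-z,-\xi)$. A *kernel* is a continuous odd map $\mathcal T(p,s,s',z,\xi)\in\mathbb R^n$, defined for $0<|z|\le1$, that is strictly monotone in $\xi\in\mathbb R^n$. The discrete problem is to find $u^h$, equal to $u$ on $B$, such that
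$$\langle\tau^h,Dv\rangle=\sum_{i\in I}m_if(x_i)\cdot v_i\quad\forall v\in V_0,\qquad \tau^h_{ij}=\mathcal T\big(\bar p^h_{ij},s_i,s_j,z_{ij},(Du^h)_{ij}\big), \tag{3}$$
where $p^h=(\mu,u^h)$. In the notation of [1], this is $d_0^\top M_1(\epsilon\tau^h)=M_0f$.

MEEC-Net has $Q=1$ and $\mathcal T=\alpha\xi+|z|\mathcal K_\theta$, where $\mathcal K_\theta$ depends on $\bar p$, $z/|z|$ and $\xi/|z|$. This is a kernel whenever the Lipschitz constant of $\mathcal K_\theta$ in $\xi/|z|$ is below the background diffusion $\alpha$. MEEC-Net also reads differences of $\mu$, but these vanish in our converse proofs. The direction $z/|z|$ in a material frame is available in [1] through constant vector channels. Our new inputs are thus the labels and the relative length $|z|$.

**Definition 2.** A law is *transferable* if for all $R,\kappa\ge1$ and $\delta\in(0,1)$ there are a kernel and an $\eta>0$ with the following property. Take any $R$-instance, any $(\kappa,\eta)$-regular complex in its ball, and any matrix field $\Phi$ with supremum norm and Lipschitz constant at most $1$. Then, with probability at least $1-\delta$, problem (3) has a solution and every solution satisfies
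$$\|D(u^h-u)\|\le\delta,\qquad|\langle\tau^h-\Sigma z,\Phi z\rangle|\le\delta. \tag{4}$$
The law is *transferable without labels* if one can always take $Q=1$.

The second bound in (4) asks that the kernel reproduce the averaged flux, as a constitutive model should.

## 4 Method

The kernel is built in three stages, none of which refers to a point cloud:
$$\text{law}\ \longrightarrow\ \text{finite monotone table}\ \xrightarrow{\ \S4.1\ }\ \text{circuit}\ \xrightarrow{\ \S4.2\ }\ \text{labelled kernel}.$$

### 4.1 Circuits for monotone data

A finite family $\{(U_k,J_k)\}$ is *monotone* if $(J_k-J_l)\cdot(U_k-U_l)\ge0$ for all $k,l$. It is *cyclically monotone* if $\sum_iJ_{k_i}\cdot(U_{k_{i+1}}-U_{k_i})\le0$ for every cycle of indices. By Rockafellar's theorem, the latter holds exactly when the family lies in the subdifferential of a convex function [21, §24].

A *circuit* is a finite directed multigraph in which each branch $b$, from $b^-$ to $b^+$, has a displacement $\zeta_b\in\mathbb R^d$. A gradient $F$ and vertex potentials $\chi_\nu\in\mathbb R^n$ give the voltages
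$$U_b(F,\chi)=\chi_{b^+}-\chi_{b^-}+F\zeta_b .$$
The circuit *realizes* a table $\{(F_k,S_k)\}$ if there are potentials $\chi^k$ and currents $J_{bk}\in\mathbb R^n$ such that:

- **(C1)** $\sum_bJ_{bk}\cdot U_b(F,\chi)=S_k:F$ for all $k$, $F$ and $\chi$.
- **(C2)** For each $b$, the family $\{(U_{bk},J_{bk})\}_k$ is monotone, where $U_{bk}=U_b(F_k,\chi^k)$.

Condition (C1) is equivalent to Kirchhoff's current law together with $\sum_bJ_{bk}\otimes\zeta_b=S_k$. The realization is *reciprocal* if the families in (C2) are cyclically monotone.

**Proposition 1 (Synthesis).** *Every cyclically monotone table has a reciprocal realization. If $n\ge2$, every monotone table has a realization.*

The proof is in Appendix A.

### 4.2 Labelled flux law

Most labels are blank. A marked label encodes a circuit vertex $\nu$ and an offset $y$. A node at $x$ with this label stands in for the vertex $\nu$ at the virtual position $x+\epsilon\Lambda y$, where $\Lambda$ is large. Stiff edges join stand-ins for the same virtual vertex. Weak edges carry the branch laws, with strength proportional to $|z|^2$.

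The currents in the stiff edges vary slowly with $y$. The expected current leaving a node in direction $z$ is therefore almost a quadratic polynomial in $z$. Kirchhoff's law makes this polynomial harmonic, so every MEEC stencil sums it to zero. This is property (E3) below, and it is why the higher moments drop out.

**Proposition 2 (Emulation).** *Suppose that finitely many tables $\{(F_k,S_{rk})\}_k$, indexed by $r$, have realizations. For every $\gamma>0$ there are*

- *an integer $Q$ and bounded Lipschitz odd maps $K_r(s,s',z,\xi)$ that are monotone in $\xi$,*
- *bounded odd maps $T_{rk}(s,s',z)$ and vectors $c_k(s)\in\mathbb R^n$,*
- *nonnegative functions $G(s,s',z)$ and $\Theta(s)$,*

*such that the following hold for all $r,k$ and $|z|\le1$, with $s,s'$ independent and uniform.*

- **(E1)** $\mathbb E\,T_{rk}(s,s',z)=S_{rk}z$.
- **(E2)** *For all labels and all $\xi$,*
$$\big(K_r(s,s',z,\xi)-T_{rk}(s,s',z)\big)\cdot\big(\xi-F_kz-c_k(s')+c_k(s)\big)\ge-G(s,s',z).$$
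- **(E3)** $|\mathbb E_{s'}T_{rk}(s,s',z)-H_{rk}(s,z)|\le\Theta(s)$, *where each component of $H_{rk}(s,\cdot)$ is a linear form plus a trace-free quadratic form.*
- **(E4)** $\mathbb E|c_k|^2$, $\mathbb E\,G$ *and* $\mathbb E\,\Theta^2$ *are at most $\gamma$.*

*The $K_r$ vanish unless both labels lie in a set of probability at most $\gamma$. For reciprocal realizations, the $K_r$ are gradients of convex functions of $\xi$.*

The proof is in Appendix B.

### 4.3 Analysis of the labelled model

Throughout, $\eta\le1/2$ is below a threshold that depends only on $d$. Constants $C$ may depend on $d,n,\ell,\sigma,R,\kappa$. We use two facts about a $(\kappa,\eta)$-regular complex in the ball of an $R$-instance. Both are proved in Appendix C.

**Lemma 1 (Stability and consistency).** *For $v\in V_0$, let $\|v\|_0^2=\frac12\sum_{i,j}w_{ij}|z_{ij}|^2|v_i|^2$. Then $\sum_Im_i|v_i|^2\le\|v\|_0^2$, and*
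$$\big\||z|\bar v\big\|\le\|v\|_0\le3\rho\|Dv\|,\qquad\Big|\langle\Sigma z,Dv\rangle-\sum_Im_if(x_i)\cdot v_i\Big|\le C\eta\|Dv\|.$$

In particular, (4) also bounds the $L^2$ error.

**Lemma 2 (Self-averaging).** *Let $\tilde\tau_{ij}=T_{rk}(s_i,s_j,z_{ij})-S_{rk}z_{ij}$, with $T_{rk}$ from Proposition 2. Fix $M\ge1$, an $M$-Lipschitz function $\omega$ with values in $[0,1]$, a nodal field $q$ with $|Dq|\le M$ on all edges, and a cochain $\psi$ with $\|\psi\|\le M$, all deterministic. There is a random variable $Y\ge0$ such that*
$$|\langle\omega(\bar q,\bar e)\,\tilde\tau,\,Dv+\psi\rangle|\le Y(1+\|Dv\|)$$
*simultaneously for all $v,e\in V_0$ with $\|De\|\le M$, and*
$$\mathbb EY^2\le C\gamma+C_*\eta\log(1/\eta).$$
*Here $C$ depends only on $\kappa$. The constant $C_*$ may also depend on $M$, $R$ and the objects in Proposition 2, but not on the complex.*

**Theorem 1 (Universality).** *Let $\sigma$ be a law. If $n=1$, assume that $\sigma(p,\cdot)$ is a gradient for every $p$. Then $\sigma$ is transferable by kernels*
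$$\mathcal T=\alpha\xi+K(p,s,s',z,\xi),$$
*with $K$ bounded, Lipschitz and monotone in $\xi$. One can also arrange the following.*

1. *$K$ vanishes unless both labels lie in a set of probability at most $\delta$.*
2. *If every $\sigma(p,\cdot)$ is a gradient, then $K$ is the gradient of a convex function of $\xi$.*
3. *If $\sigma$ does not depend on $u$, then neither does $K$, and (3) has exactly one solution for every labelling.*

The proof is in Appendix D.

**Theorem 2 (Classification).** *Let $\sigma$ be a law.*

1. *If $n\ge2$, then $\sigma$ is transferable.*
2. *If $n=1$, then $\sigma$ is transferable if and only if each $\sigma(p,\cdot)$ is a gradient.*
3. *For any $n$, the law $\sigma$ is transferable without labels if and only if $\sigma(p,F)=A(p)F+A_0(p)$, with $A(p)\in\mathbb R^{n\times n}$ and $A_0(p)\in\mathbb R^{n\times d}$.*

Theorem 1 gives part 1 and the sufficiency in part 2. The rest is proved in Appendix E.

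**Remark 1 (Tuning to one stencil does not replace labels).** On a fixed symmetric lattice stencil, a smooth unlabelled kernel responds to an affine field with a flux proportional to $\sum_zw_z\mathcal T(z,Fz)\otimes z$. This flux satisfies the Cauchy relations $\partial\sigma_{a\beta}/\partial F_{b\beta'}=\partial\sigma_{a\beta'}/\partial F_{b\beta}$. Theorem 1 removes these relations as well as the dependence on the stencil.

## 5 Results

**Arbitrary quasi-uniform clouds.** Let a quasi-uniform cloud with fill distance $h$ sample a bounded Lipschitz domain, with Voronoi cells $\Omega_i$. Let $\epsilon\ge4h$ be small, and let $B$ be the nodes within $\epsilon$ of the boundary. Fix a bounded radial $\mathsf J\ge0$, supported in $\{|z|\le1/2\}$, with $\int\mathsf J\,zz^\top dz=2\,\mathrm{Id}$. Before normalization, set
$$m_i=|\Omega_i|,\qquad w_{ij}=\int_{\Omega_i}\!\int_{\Omega_j}\epsilon^{-d}\,\mathsf J\Big(\frac{y-x}{\epsilon}\Big)\,dy\,dx\quad(i\ne j).$$
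Let $\tilde z_{ij}$ be the mean of $(y-x)/\epsilon$ with respect to this integrand. Then $|\tilde z_{ij}-z_{ij}|\le2h/\epsilon$. At interior nodes $\sum_jw_{ij}\tilde z_{ij}=0$, because $\mathsf J$ is even and the omitted term $j=i$ vanishes. The second moment has relative defect $O(h/\epsilon)$, and $Nw_{ij}=O((h/\epsilon)^d)$. With $I_0=I$, the complex is therefore regular with $\kappa=O(1)$ and $\eta=O(\epsilon+h/\epsilon)$. For a given tolerance a fixed ratio $\epsilon/h$ suffices, so the graph has $O(N)$ edges.

**Neural kernels.** The kernel can be the kind of network used in [1].

**Corollary 1.** *Under the hypotheses of Theorem 1, the conclusion of Definition 2 also holds with $K$ replaced by a tanh multilayer perceptron, evaluated on one orientation of each edge.*

The network itself need not be monotone. The proof is at the end of Appendix D.

**The benchmarks of [1].** The four scalar benchmarks in [1] all have the form $A(p)F+A_0(p)$. Elasticity is the one benchmark outside this class. It also has the largest reported in-distribution error: 2.94%, against 0.49–0.64%. This agrees with Theorem 2, although the theorem does not predict the size of the error.

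**Elasticity and nonreciprocal coupling.** Let $n=d$, and let $\mathsf S$ be a $C^2$ stress–strain law that is strongly monotone on symmetric matrices, with constant $2\alpha$. Then
$$\sigma(F)=\mathsf S(\operatorname{sym}F)+\alpha\big((\operatorname{tr}F)\,\mathrm{Id}-F^\top\big)$$
is strongly monotone with constant $\alpha$, and the added term is divergence-free on gradients. Theorem 1 thus covers displacement problems in anisotropic nonlinear small-strain elasticity, with convex pair energies. It also covers coupled transport laws that have no energy.

**Comparison principle.** For a scalar law $\nabla_F\mathcal W(\mu,F)$, the scheme of Theorem 1 preserves the ordering of sources and boundary values. To see this, test the difference of two equations with the positive part of the difference of their solutions.

## 6 Conclusion

Without labels, a shared edge flux transfers across regular complexes only for a narrow class of laws that are affine in the gradient. One random input per node extends this to all uniformly monotone systems and all scalar laws with a uniformly convex energy. Exact conservation and the two-point form of the flux are retained.

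**Limitations.** These are existence results for kernels, and they say nothing about training. The number of labels and the stencil size given by the proof are very large, and we have not optimized them. We assume nonnegative weights, classical solutions, Dirichlet data and condition (1). We do not claim that the particular quadratic program of [1] always returns a regular complex. Nonmonotone laws, including finite-strain elasticity, are not covered. Part 3 of Theorem 2 concerns transfer across all regular complexes, and more laws may transfer without labels within a narrower family.

## References

[1] B. D. Shaffer, B. Kinch, M. A. Hsieh, N. Trask. A meshfree exterior calculus for generalizable and data-efficient learning of physics from point clouds. arXiv:2605.08436.

[2] E. K.-Y. Chiu, Q. Wang, R. Hu, A. Jameson. A conservative mesh-free scheme and generalized framework for conservation laws. *SIAM J. Sci. Comput.* 34, 2012.

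[3] N. Trask, P. Bochev, M. Perego. A conservative, consistent, and scalable meshfree mimetic method. *J. Comput. Phys.* 409, 2020.

[4] J. Hicken, G. Yan, S. Kaur. Constructing stable, high-order finite-difference operators on point clouds over complex geometries. arXiv:2409.00809.

[5] N. Trask, A. Huang, X. Hu. Enforcing exact physics in scientific machine learning: a data-driven exterior calculus on graphs. *J. Comput. Phys.* 456, 2022.

[6] J. Braun, B. Schmidt. On the passage from atomistic systems to nonlinear elasticity theory. arXiv:1107.4155.

[7] J. C. Bellido, J. Cueto, C. Mora-Corral. Bond-based peridynamics does not converge to hyperelasticity as the horizon goes to zero. arXiv:2001.02949.

[8] M. Born, K. Huang. *Dynamical Theory of Crystal Lattices.* Oxford, 1954.

[9] G. W. Milton, A. V. Cherkaev. Which elasticity tensors are realizable? *J. Eng. Mater. Technol.* 117, 1995.

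[10] M. Camar-Eddine, P. Seppecher. Determination of the closure of the set of elasticity functionals. *Arch. Ration. Mech. Anal.* 170, 2003.

[11] G. W. Milton, P. Seppecher. Realizable response matrices of multiterminal electrical, acoustic, and elastodynamic networks at a given frequency. arXiv:0712.1066.

[12] B. Scellier, S. Mishra. A universal approximation theorem for nonlinear resistive networks. arXiv:2312.15063.

[13] H. J. van Waarde, B. Scellier, E. T. Nguyen. Target-clamped contrastive learning in nonlinear resistive networks with monotone elements. arXiv:2611.24162.

[14] R. Abboud, İ. İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. *IJCAI*, 2021.

[15] R. Sato, M. Yamada, H. Kashima. Random features strengthen graph neural networks. *SDM*, 2021.

[16] G. J. Minty. Monotone networks. *Proc. Roy. Soc. London A* 257, 1960.

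[17] F. Murat, L. Tartar. H-convergence. In *Topics in the Mathematical Modelling of Composite Materials.* Birkhäuser, 1997.

[18] S. Fitzpatrick. Representing monotone operators by convex functions. *Proc. Centre Math. Anal. Austral. Nat. Univ.* 20, 1988.

[19] N. Ghoussoub, A. Moameni, R. Zarate Saiz. Homogenization of maximal monotone vector fields via selfdual variational calculus. arXiv:1001.3434.

[20] H. H. Bauschke, P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* Springer, 2017.

[21] R. T. Rockafellar. *Convex Analysis.* Princeton, 1970.

[22] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[23] G. Cybenko. Approximation by superpositions of a sigmoidal function. *Math. Control Signals Systems* 2, 1989.

## A Circuit synthesis

We prove Proposition 1. We first let the voltages be arbitrary linear maps $L_b(F,q)$ of $F$ and a hidden vector $q$. We find states $q_k$ and currents $J_{bk}$ such that
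$$\sum_bJ_{bk}\cdot L_b(F,q)=S_k:F\quad\text{for all }F,q, \tag{5}$$
and each family $\{(L_b(F_k,q_k),J_{bk})\}_k$ is monotone. We then convert this into a circuit.

**Cyclically monotone tables.** Choose a convex $\mathcal W$ with $S_k\in\partial\mathcal W(F_k)$. Take $q\in\mathbb R$, $q_k=\mathcal W(F_k)$, and
$$L_0=q,\quad J_{0k}=1;\qquad L_l=S_l:F-q,\quad J_{lk}=\delta_{lk}.$$
Then (5) holds. The voltage $S_l:F_k-\mathcal W(F_k)$ is largest at $k=l$, so each family is monotone. Being scalar, it is cyclically monotone.

For $n=1$ this is already a circuit on two vertices $o,\nu$, with $q=\chi_\nu-\chi_o$. Branch $0$ runs from $o$ to $\nu$ with zero displacement. Branch $l$ runs from $\nu$ to $o$ with displacement $S_l^\top$.

**Monotone tables, $n\ge2$.** Put
$$\theta_l=\tfrac12F_l:S_l,\qquad P_{lk}=\tfrac12(F_l-F_k):(S_l-S_k)\ge0,\qquad\Gamma_{lk}=\tfrac12(F_l:S_k-F_k:S_l).$$
Then $\Gamma$ is skew and $F_l:S_k=\theta_k+\theta_l-P_{lk}+\Gamma_{lk}$. Let $q=(q^l)$ have one coordinate per table entry, and let $q_k$ be the $k$-th unit vector. Use the following branches, with $\mathbb R$ and $\mathbb R^2$ embedded in $\mathbb R^n$.

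| Voltage | Current in state $k$ | Reason for monotonicity |
|---|---|---|
| $(F-\sum_lq^lF_l)\mathbf e_\beta$, $\beta\le d$ | $S_k\mathbf e_\beta$ | the voltage is always $0$ |
| $\sum_lq^l$ | $\theta_k$ | the voltage is always $1$ |
| $q^l$ | $\theta_l-P_{lk}$ | the voltage is $\delta_{lk}$ and the current is largest at $k=l$ |
| $(q^l,q^{l'})$, $l<l'$ | $\Gamma_{ll'}(\delta_{l'k},-\delta_{lk})$ | the current is a skew linear function of the voltage |

The left side of (5) equals
$$S_k:F-\sum_lq^l\big(F_l:S_k-\theta_k-\theta_l+P_{lk}-\Gamma_{lk}\big)=S_k:F .$$

**Conversion to a circuit, $n\ge2$.** Start with a ground vertex $o$, with $\chi_o=0$, and one free vertex for each coordinate of $q$. That coordinate is the first component of the potential of its vertex.

A *tie* is a branch $b$ with a vector $\mathbf a_b\in\mathbb R^n$, and it *holds* if $\mathbf a_b\cdot U_b=0$. Attach a new vertex to existing ones by $n$ ties whose vectors form a basis. When these ties hold, they determine its potential. We use two such attachments.

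- With the standard basis, the new potential has $\beta$-th component $(\chi_{\nu_\beta}+F\zeta_\beta)\cdot\mathbf e_\beta$, for any chosen vertices $\nu_\beta$ and displacements $\zeta_\beta$.
- For $\beta\ne\beta'$ and $\lambda\in\mathbb R$, tie the new vertex to $\nu$ along $\mathbf e_\beta+\lambda\mathbf e_{\beta'}$, and to $o$ along each standard vector other than $\mathbf e_\beta$, with zero displacements. Its potential is $\big(\chi_\nu\cdot(\mathbf e_\beta+\lambda\mathbf e_{\beta'})\big)\mathbf e_\beta$.

The first attachment places any entry of $F$ or $q$ alone on a coordinate axis. The second rescales such a scalar and moves it to another axis. The first followed by the second adds two scalars, and the first assembles scalars into a vector. So for each $L_b$ we can build a vertex $\nu_b$ whose potential is $L_b(F,q)$ whenever all ties hold. Add a branch from $o$ to $\nu_b$ with zero displacement and current $J_{bk}$. Let $\chi^k$ be potentials for which all ties hold at $(F_k,q_k)$.

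By (5), the linear functional $S_k:F-\sum_bJ_{bk}\cdot\chi_{\nu_b}$ vanishes whenever all ties hold. It therefore equals $\sum_{\text{ties}}\lambda_{bk}\,\mathbf a_b\cdot U_b$ for some numbers $\lambda_{bk}$. Give each tie the current $\lambda_{bk}\mathbf a_b$. Then (C1) holds when $\chi_o=0$, and hence always, since voltages are unchanged by a common shift of the potentials. On a tie, all voltages $U_{bk}$ are orthogonal to all currents, so its family is cyclically monotone. $\square$

## B Emulation by random labels

We prove Proposition 2. Take the disjoint union of the circuits, which share the gradients $F_k$. In the formulas for $K_r$ and $T_{rk}$, sums run over the $r$-th circuit, and we omit $r$. Let $\Lambda$ be a large integer. In this appendix, $C$ and $O(\cdot)$ depend on the circuits but not on $\Lambda$.

**Spreading the currents.** Fix an even $\varphi\in C_c^\infty(\mathbb R^d)$, supported in the unit ball, with $\varphi\ge0$ and $\int\varphi=1$. Let $\varphi_\Lambda(y)=\Lambda^{2d}\varphi(\Lambda^2y)$, and define
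$$\Psi_{\nu k}(y)=\sum_{b^+=\nu}J_{bk}\otimes\zeta_b\int_0^1\varphi(y-t\zeta_b)\,dt .$$
Its divergence is $\sum_{b^+=\nu}J_{bk}(\varphi(y)-\varphi(y-\zeta_b))$. By (C1),
$$\nabla\cdot\Psi_{\nu k}(y)=\sum_{b^-=\nu}J_{bk}\varphi(y)-\sum_{b^+=\nu}J_{bk}\varphi(y-\zeta_b),\qquad\sum_\nu\int\Psi_{\nu k}=S_k. \tag{6}$$
Let $M_0$ be strictly larger than all $|J_{bk}|$ and all $\sup|\Psi_{\nu k}|$.

**Bounded branch laws.** Let $\mathcal A_b$ be a maximal monotone operator with $U_{bk}\in\mathcal A_b(J_{bk})$, chosen to be a subdifferential in the reciprocal case. Let $\mathcal N$ be the normal cone of the closed ball of radius $M_0$. The domain of $\mathcal A_b$ meets the interior of this ball, so $\mathcal A_b+\mathcal N$ is maximal monotone by Rockafellar's sum theorem. By Minty's theorem (see [20] for both),
$$g_b=(\mathcal A_b+\mathcal N+\Lambda^{-1}\mathrm{Id})^{-1}$$
is everywhere defined, Lipschitz and monotone. It is bounded by $M_0$, and it is a gradient in the reciprocal case. Monotonicity of $\mathcal A_b+\mathcal N$ gives
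$$(g_b(U)-J_{bk})\cdot(U-U_{bk})\ge\Lambda^{-1}(g_b(U)-J_{bk})\cdot g_b(U)\ge-C/\Lambda. \tag{7}$$
Let $g_0(\xi)$ be the projection of $\Lambda\xi$ onto the same ball. It is the gradient of an even convex function. The projection inequality gives
$$(g_0(\xi)-J)\cdot\xi\ge-C/\Lambda\qquad\text{for }|J|\le M_0. \tag{8}$$

**Continuous labels.** Let $\mathcal Y$ be a cube of integer side containing the ball of radius $\max_b|\zeta_b|+4$ about the origin. For now, a label is either blank or a pair $(\nu,y)$ with $y\in\mathcal Y$. For each $\nu$ the pairs have density $\Lambda^{-3}$ in $y$, and the blank label has the remaining probability $1-O(\Lambda^{-3})$.

For $s=(\nu_1,y)$ and $s'=(\nu_2,y')$, set
$$h_\nu=\Lambda^6\,\mathbf 1_{\{\nu_1=\nu_2=\nu\}}\,\varphi_\Lambda(y'-y+z/\Lambda),$$
$$h_b=\Lambda^6\,\mathbf 1_{\{\nu_1=b^-,\ \nu_2=b^+\}}\,\frac{|z|^2}{2d\Lambda}\,\varphi(y)\,\varphi_\Lambda(y'-y-\zeta_b).$$
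Both vanish if either label is blank. Write $h_b^*(s,s',z)=h_b(s',s,-z)$, and note that $h_\nu$ is invariant under this reversal. Define
$$K=\sum_\nu h_\nu\,g_0(\xi)+\sum_b\big[h_b\,g_b(\xi/\Lambda)-h_b^*\,g_b(-\xi/\Lambda)\big],$$
$$T_k=\sum_\nu h_\nu\,\Psi_{\nu k}\Big(\frac{y+y'}2\Big)z+\sum_b(h_b-h_b^*)J_{bk},$$
$$c_k(\nu,y)=\Lambda(\chi^k_\nu+F_ky),\qquad c_k(\text{blank})=0 .$$
The maps $K$ and $T_k$ are bounded and odd. The map $K$ is Lipschitz in $(z,\xi)$ and monotone in $\xi$, and it is a gradient in the reciprocal case. Also $\mathbb E|c_k|^2\le C\Lambda^{-3}\Lambda^2=C/\Lambda$. The formula for $T_k$ vanishes unless $y,y'\in\mathcal Y$, so its integrals may be taken over $\mathbb R^d$.

**Property (E1).** The branch terms cancel because $\mathbb Eh_b=\mathbb Eh_b^*$. In the other terms, change variables to $(y+y')/2$ and $y'-y$. By (6), the result is $S_kz$.

**Property (E2).** Let $\hat\xi=F_kz+c_k(s')-c_k(s)$. Where $h_\nu\ne0$, we have $\hat\xi=\Lambda F_k(y'-y+z/\Lambda)=O(1/\Lambda)$. Then (8) gives
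$$(g_0(\xi)-\Psi_{\nu k}z)\cdot(\xi-\hat\xi)\ge-C/\Lambda .$$
Where $h_b\ne0$, we have $\hat\xi=\Lambda U_{bk}+O(1)$. Then (7) gives
$$(g_b(\xi/\Lambda)-J_{bk})\cdot(\xi-\hat\xi)\ge-C .$$
The terms with $h_b^*$ follow by reversal. So (E2) holds with
$$G=\frac C\Lambda\sum_\nu h_\nu+C\sum_b(h_b+h_b^*),$$
summed over all the circuits. Since $\mathbb Eh_\nu\le|\mathcal Y|$ and $\mathbb Eh_b\le1/\Lambda$, we have $\mathbb EG\le C/\Lambda$.

**Property (E3).** Let $s=(\nu,y)$. The mollifier has width $\Lambda^{-2}$, so (6) gives
$$\mathbb E_{s'}T_k=\Lambda^3\Big[\Psi_{\nu k}\Big(y-\frac z{2\Lambda}\Big)z+\frac{|z|^2}{2d\Lambda}\nabla\cdot\Psi_{\nu k}(y)+O(\Lambda^{-2})\Big].$$
By Taylor's theorem, this equals $H_k(s,z)+O(\Lambda)$, where
$$H_k(s,z)=\Lambda^3\,\Psi_{\nu k}(y)z-\frac{\Lambda^2}2\Big[(z\cdot\nabla)\Psi_{\nu k}(y)\,z-\frac{|z|^2}d\,\nabla\cdot\Psi_{\nu k}(y)\Big].$$
The quadratic form in brackets is trace-free. Take $\Theta=C\Lambda$ on marked labels, and $H_k=0$, $\Theta=0$ on the blank label. Then $\mathbb E\Theta^2\le C/\Lambda$. Choose $\Lambda$ so that all these bounds, and the probability of a marked label, are at most $\gamma/2$.

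**Finitely many labels.** Divide each copy of $\mathcal Y$ into cubes of side $1/j$. Each has probability $1/Q$, where $Q=\Lambda^3j^d$. Split the blank label into copies of probability $1/Q$. Replace every function above by its average over these cells, in each label variable.

Averaging preserves oddness, monotonicity, the gradient property, (E1) and (E3). It does not increase the quantities in (E4). For (E2), first replace $c_k$ by its cell average. Since $K$ and $T_k$ are bounded, this costs at most $C_\Lambda/j$, uniformly in $\xi$. The second factor in (E2) is now constant on cells, so the inequality can be averaged. Add $C_\Lambda/j$ to $G$, and choose $j$ so that this is at most $\gamma/2$. $\square$

## C Estimates on regular complexes

**Proof of Lemma 1.** By (R1), for $i\in I$ the sums $\sum_jw_{ij}|z_{ij}|^2$, $\sum_jw_{ij}z_{ij}\cdot\tilde z_{ij}$ and $\sum_jw_{ij}|\tilde z_{ij}|^2$ all equal $2dm_i(1+O(\eta))$. In particular
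$$2m_i\le\sum_jw_{ij}|z_{ij}|^2\le W_i, \tag{9}$$
which gives the first claim. The bound $\||z|\bar v\|\le\|v\|_0$ follows from convexity. In the same way, $\||\tilde z|\bar v\|\le(1+O(\eta))\|v\|_0$.

Centre $\mathbb B$ at the origin. For $i\in I$,
$$\epsilon^{-1}\sum_jw_{ij}\,\bar x_{ij}\cdot\tilde z_{ij}=\tfrac12\sum_jw_{ij}\,z_{ij}\cdot\tilde z_{ij}.$$
Multiply by $|v_i|^2$, sum over $i$, and apply (2) with $D(|v|^2)=2\bar v\cdot Dv$. This gives
$$(1-O(\eta))\|v\|_0^2\le-2\langle(\bar x\cdot\tilde z)\bar v,Dv\rangle\le2\rho(1+O(\eta))\|v\|_0\|Dv\| .$$
Hence $\|v\|_0\le3\rho\|Dv\|$ for small $\eta$.

For consistency, replacing $z$ by $\tilde z$ in $\langle\Sigma z,Dv\rangle$ costs at most $C\eta\|Dv\|$. Expand
$$\Sigma(\bar x_{ij})=\Sigma(x_i)+\tfrac\epsilon2(z_{ij}\cdot\nabla)\Sigma(x_i)+O(\epsilon^2|z_{ij}|^2).$$
By (R1),
$$\epsilon^{-1}\sum_jw_{ij}\Sigma(\bar x_{ij})\tilde z_{ij}=m_i\big(\nabla\cdot\Sigma(x_i)+O(\eta)\big).$$
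Now apply (2) and the bounds just proved. $\square$

**Proof of Lemma 2.** Set $\tilde\tau$ to zero on edges with an endpoint outside $I_0$. By (R3), this changes it by at most $C_*\sqrt\eta$ in norm, which is allowed. Write $|v|_N^2=N^{-1}\sum_I|v_i|^2$.

*Step 1: nodal imbalance.* Let
$$\Delta^2=N\sum_{i\in I_0}\Big|\sum_{j\in I_0}w_{ij}\tilde\tau_{ij}\Big|^2 .$$
Given $s_i$, the terms of the inner sum are independent. Their total variance is at most $C_*\sum_{j\in I_0}w_{ij}^2\le C_*\eta/N^2$. By (R1), (R2) and (9), the full stencil sum of a linear or trace-free quadratic form with coefficients bounded by $C_*$ is at most $C_*\eta/N$. So by (E3), the conditional mean has norm at most
$$\kappa\,\Theta(s_i)/N+C_*\eta/N+C_*\sum_{j\notin I_0}w_{ij}.$$
The last sum is at most $\kappa/N$, and its total over $i$ is at most $\eta$. Therefore
$$\mathbb E\Delta^2\le3\kappa^2\gamma+C_*\eta .$$

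*Step 2: there are few slow modes.* On $V_0$ we have $\epsilon^2\|Dv\|^2=N^{-1}v^\top\mathsf Lv$, where $\mathsf L=N(W_i\delta_{ij}-w_{ij})_{i,j\in I}$ acts on each component. In the block indexed by $I_0$, the diagonal is at least $2/\kappa$ by (9). The off-diagonal part of this block has squared Frobenius norm at most $\kappa\eta N$, so at most $\kappa^3\eta N$ of its eigenvalues exceed $1/\kappa$ in modulus. By the min–max principle and interlacing, $\mathsf L$ has at most $(\kappa^3+1)\eta N$ eigenvalues below $1/\kappa$.

Let $V_{\rm slow}\subset V_0$ be the corresponding spectral subspace. Every $v\in V_0$ splits as $v'+v''$, with
$$v'\in V_{\rm slow},\qquad\|Dv'\|\le\|Dv\|,\qquad|v''|_N\le\sqrt\kappa\,\epsilon\|Dv\| .$$

*Step 3: fast modes.* We have $|\omega(\bar q_{ij},\bar e_{ij})-\omega(q_i,e_i)|\le C_*\epsilon(1+|De_{ij}|)$. By (2), the bound $0\le\omega\le1$ and Cauchy–Schwarz,
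$$|\langle\omega(\bar q,\bar e)\tilde\tau,Dv''\rangle|\le\epsilon^{-1}|v''|_N\,\Delta+C_*|v''|_N\le(\sqrt\kappa\,\Delta+C_*\eta)\|Dv\| .$$

*Step 4: slow modes.* By homogeneity we may take $\|Dv\|=1$. Let $\mathcal E$ be an $\eta$-net of the ball of radius $M$ in $(V_{\rm slow},\|D\cdot\|)$. By Step 2 we can take $\log|\mathcal E|\le C_*\eta N\log(1/\eta)$. Choose $e^\circ,v^\circ\in\mathcal E$ nearest to $e',v'$. Step 2, (R2) and Lemma 1 give $N^{-1}\sum_{I_0}|e_i-e_i^\circ|^2\le C_*\eta^2$. Replacing $e$ by $e^\circ$ and $v'$ by $v^\circ$ therefore changes the remaining pairings by at most $C_*\eta$.

It remains to bound the largest of the variables
$$X=\langle\omega(\bar q,\bar e^\circ)\tilde\tau,\psi'\rangle,\qquad e^\circ\in\mathcal E,\quad\psi'\in D\mathcal E\cup\{\psi\}.$$
Each has mean zero by (E1). Changing $s_i$ changes $X$ by at most $d_i=C_*\sum_jw_{ij}|\psi'_{ij}|$ if $i\in I_0$, and not at all otherwise. By (R2), $\sum_{I_0}d_i^2\le C_*/N$. McDiarmid's inequality [22] gives
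$$\mathbb P(|X|>t)\le2\exp\Big(-2t^2\Big/\sum d_i^2\Big)\le2e^{-Nt^2/C_*}.$$
A union bound yields $\mathbb E\max X^2\le C_*(1+\log|\mathcal E|)/N$. Lemma 1 applied to constants shows that $B$ is nonempty, so $1/N\le\eta$ by (R3). Hence $\mathbb E\max X^2\le C_*\eta\log(1/\eta)$.

The lemma follows with $Y=\sqrt\kappa\,\Delta+\max|X|+C_*\sqrt\eta$. $\square$

## D Proof of universality

We prove Theorem 1 with $C\delta$ in place of $\delta$ in (4), which suffices. The parameters are chosen in the order $\delta,\gamma,\eta$. Constants $C_\delta$ may depend on $\delta$, and constants $C_*$ may also depend on $\gamma$. None depends on the instance, the complex or $\Phi$.

**The kernel.** The map $\sigma_0(p,F)=\sigma(p,F)-\alpha F$ is monotone in $F$. It is cyclically monotone if $\sigma$ is a gradient.

Let $\{F_k\}$ be the points of $\delta\mathbb Z^{n\times d}$ in $[-R-2,R+2]^{n\times d}$, and let $\vartheta_k\ge0$ be their multilinear hat functions. For $|F|\le R+1$,
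$$\sum_k\vartheta_k(F)=1,\qquad\sum_k\vartheta_k(F)F_k=F. \tag{10}$$
Choose finitely many $p_r\in\mathcal P_R$ and a Lipschitz partition of unity $\{\omega_r\}$ on $\mathbb R^{\ell+n}$ such that $|\Pi p-p_r|\le\delta$ whenever $\omega_r(p)\ne0$. If $\sigma$ does not depend on $u$, do this in the variable $\mu$ alone. Apply Propositions 1 and 2 to the tables $S_{rk}=\sigma_0(p_r,F_k)$, with $\gamma\le\delta$, and set
$$K(p,s,s',z,\xi)=\sum_r\omega_r(p)K_r(s,s',z,\xi).$$
Claims 1 and 2 of the theorem follow from Proposition 2.

Since $K$ is bounded and continuous, Lemma 1 and Brouwer's theorem give a solution of (3) for every labelling. If $K$ does not depend on $u$, strong monotonicity makes it unique. This is claim 3.

Take any solution, and put $e=u^h-u\in V_0$ and $\mathcal R=\tau^h-\Sigma z$. Testing (3) with $e$ and using Lemma 1 gives
$$\|De\|\le C_*,\qquad|\langle\mathcal R,Dv\rangle|\le C\eta\|Dv\|\quad(v\in V_0). \tag{11}$$
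From here on, the equation is used only through (11).

**Test states.** Call a nonnegative function of the labels *small* if its second moment is at most $C_\delta\gamma+C_*\eta\log(1/\eta)$. We write $Y$ for a small variable that may grow from line to line and does not depend on the choice of solution.

Fix $t\in\{0,\delta,-\delta\}$ and put $F^t=\nabla u+t\Phi$. Define $\phi_k,\phi\in V_0$ by
$$\phi_{k,i}=\epsilon\,c_k(s_i)\mathbf 1_{\{i\in I_0\}},\qquad\phi_i=\sum_k\vartheta_k(F^t(x_i))\,\phi_{k,i}.$$
On an edge, abbreviate $\omega_r=\omega_r(\bar p^h_{ij})$ and $\vartheta_k=\vartheta_k(F^t(\bar x_{ij}))$, and evaluate $K_r$ at $\xi=Du^h$. Then
$$D\phi=\sum_k\vartheta_kD\phi_k+O(C_*\epsilon),\qquad Du=(\nabla u)z+O(\epsilon).$$
By (E4), the variables $\|D\phi_k\|$, $\|D\phi\|$ and $\big(\sum w_{ij}G(s_i,s_j,z_{ij})\big)^{1/2}$ are small.

Multiply (E2) by $\frac12w_{ij}\omega_r\vartheta_k$ and sum over $i,j,r,k$. Replacing $c_k(s_j)-c_k(s_i)$ by $D\phi_k$ affects only edges with an endpoint outside $I_0$, and costs at most $C_*\eta$. We obtain $\mathrm I\ge\mathrm{II}-Y^2$, where
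$$\mathrm I=\sum_{r,k}\langle\omega_r\vartheta_kK_r,\,Du^h-F_kz-D\phi_k\rangle,\qquad\mathrm{II}=\sum_{r,k}\langle\omega_r\vartheta_kT_{rk},\,Du^h-F_kz-D\phi_k\rangle .$$

**Upper bound for I.** Let $\Sigma_0=\Sigma-\alpha\nabla u$. Then
$$\sum_r\omega_rK_r=\tau^h-\alpha Du^h=\mathcal R+\Sigma_0z-\alpha De+O(\epsilon).$$
By (10),
$$\mathrm I=\langle\mathcal R+\Sigma_0z-\alpha De,\ De-D\phi-t\Phi z\rangle+O(C_*\epsilon).$$
Using (11) with $v=e-\phi$, we get
$$\mathrm I\le\langle\Sigma_0z,De-t\Phi z\rangle-\alpha\|De\|^2-t\langle\mathcal R,\Phi z\rangle+C\delta\|De\|+Y(1+\|De\|). \tag{12}$$

**Lower bound for II.** For each pair $(r,k)$, apply Lemma 2 with $q_i=(x_i,p(x_i))$, multiplier $\omega_r\vartheta_k$, $v=e-\phi_k$, $\psi=Du-F_kz$ and $M=C_*$. This replaces $T_{rk}$ by $S_{rk}z$. There are $C_\delta$ pairs, $|S_{rk}|\le C$, and $\|D\phi_k\|$ is small. Hence
$$\mathrm{II}\ge\sum_{r,k}\langle\omega_r\vartheta_kS_{rk}z,\ De+(\nabla u-F_k)z\rangle-Y(1+\|De\|+Y).$$
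On each edge, let $\Sigma_0^h=\sigma_0(\Pi\bar p^h,\nabla u(\bar x))$. Where $\omega_r\vartheta_k\ne0$, both $|S_{rk}-\Sigma_0^h|$ and $|\nabla u-F_k|$ are at most $C\delta$. By (10), the sum is therefore at least
$$\langle\Sigma_0^hz,De-t\Phi z\rangle-C\delta(\|De\|+\delta).$$
Moreover $|\Sigma_0^h-\Sigma_0(\bar x)|\le L_R|\bar e|+C\epsilon$. Lemma 1 and (1) then give $\|(\Sigma_0^h-\Sigma_0)z\|\le\frac34\alpha\|De\|+C\epsilon$. Thus
$$\mathrm{II}\ge\langle\Sigma_0z,De-t\Phi z\rangle-\tfrac34\alpha\|De\|^2-C\delta(\|De\|+\delta)-Y(1+\|De\|+Y). \tag{13}$$

**Conclusion.** Insert (12) and (13) into $\mathrm I\ge\mathrm{II}-Y^2$ and use Young's inequality:
$$\frac\alpha8\|De\|^2+t\langle\mathcal R,\Phi z\rangle\le C(\delta^2+Y+Y^2).$$
One small variable $Y$ serves all three values of $t$. By Chebyshev's inequality,
$$\mathbb P(Y>\delta^2)\le\delta^{-4}\big(C_\delta\gamma+C_*\eta\log(1/\eta)\big).$$
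Choose $\gamma$, and then $\eta$, so that this is at most $\delta$. On the event $Y\le\delta^2$, the choice $t=0$ gives $\|De\|\le C\delta$, and the choices $t=\pm\delta$ give $|\langle\mathcal R,\Phi z\rangle|\le C\delta$. $\square$

**Proof of Corollary 1.** Fix $M'>\sup|K|$ and $\lambda\in(0,1)$. Tanh networks are dense in the continuous functions on compact sets [23]. So some network approximates $\operatorname{artanh}(K/M')$ componentwise to within $\lambda$ on $\{|p|+|\xi|\le1/\lambda\}$. Let $K_\theta$ be $M'\tanh$ of this network. Then, everywhere,
$$|K_\theta|\le C_*,\qquad|K_\theta-K|\le C_*\lambda(1+|p|+|\xi|),$$
with $C_*$ independent of $\lambda$.

Solutions for $K_\theta$ exist and satisfy $\|De\|\le C_*$, as before. Along such a solution, $\|K_\theta-K\|\le C_*(\lambda+\sqrt\eta)$. Here we use (R2) and Lemma 1 on edges inside $I_0$, and boundedness and (R3) on the others. The flux computed with $K$ therefore satisfies (11), with $C_*(\lambda+\sqrt\eta)$ in place of $C\eta$. This adds $C_*\lambda$ to $Y$ in the proof above. Choosing $\lambda$ and $\eta$ after $\gamma$ gives both bounds in (4). $\square$

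## E Obstructions

We complete the proof of Theorem 2.

**Cross complexes.** Fix an orthonormal basis and integers $1\le j_0\ll j_1$. Take the grid $h\{0,\dots,j_1\}^d$ in this basis, with $\epsilon=j_0h$. Join two nodes if they differ by at most $j_0$ steps along one axis. Let $I_0=I$ be the nodes with a full stencil, and set $m_i=1/|I|$. Give every edge the weight
$$w=\frac{1}{|I|\sum_{j=1}^{j_0}(j/j_0)^2}\le\frac{3}{j_0|I|}.$$
The MEEC moment conditions hold exactly. For any $\eta$, the complex is $(12d,\eta)$-regular once $j_0$ and $j_1/j_0$ are large and $h$ is small. By symmetry, $\langle Sz,\Phi z\rangle=c\,S:\Phi$ for constant matrices $S$ and $\Phi$, with $c\ge1$.

**Freezing the state.** Suppose that $\sigma$ is transferable. Fix $p_0=(\mu_0,u_0)$ and finitely many pairs $(F_l,\Phi_l)$ of constant matrices with $|\Phi_l|\le1$. Take $R$ large, $\kappa=12d$, and $\delta$ below the reciprocal of the number of pairs. Let $\mathcal T$ and $\eta$ be given by Definition 2.

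Fix $j_0,j_1$ accordingly and let $h\to0$. The cloud shrinks to a point, so (1) eventually holds, and the fields $\mu=\mu_0$, $u=u_0+F_lx$ are $R$-instances. For each small $h$, some labelling gives solutions satisfying (4) for all $l$. There are finitely many labellings, so one of them works along a subsequence.

By (4), the vectors $(u^h-u_0)/\epsilon$ are bounded. Pass to limits $U^l$, and put
$$\xi^l_{ij}=U^l_j-U^l_i,\qquad\tau^l_{ij}=\mathcal T(p_0,s_i,s_j,z_{ij},\xi^l_{ij}).$$
By (2) and (3), $\sum_jw_{ij}\tau^h_{ij}=-\epsilon m_if(x_i)\to0$. Therefore
$$\sum_jw_{ij}\tau^l_{ij}=0\ \text{ on }I,\qquad U^l=F_lx/\epsilon\ \text{ on }B,\qquad|\langle\tau^l,\Phi_lz\rangle-c\,\sigma(p_0,F_l):\Phi_l|\le\delta, \tag{14}$$
where $x/\epsilon$ does not depend on $h$.

**Necessity in part 2.** Let $n=1$. Take a cycle of gradients $F_l$, and let $\Phi_l=(F_{l+1}-F_l)/C_0$, with $C_0$ so large that $|\Phi_l|\le1$. A monotone function of one variable is cyclically monotone. Summing over edges gives
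$$\sum_l\langle\tau^l,\xi^{l+1}-\xi^l\rangle\le0 .$$
Each $\xi^{l'}-F_{l'}z$ is the difference cochain of a field in $V_0$, so by (14) it is orthogonal to every $\tau^l$. Hence $\sum_l\langle\tau^l,\Phi_lz\rangle\le0$. Use (14) and $c\ge1$, and let $\delta\to0$:
$$\sum_l\sigma(p_0,F_l):(F_{l+1}-F_l)\le0 .$$
So $\sigma(p_0,\cdot)$ is continuous and cyclically monotone, and it is therefore a gradient [21].

**Necessity in part 3.** Let $Q=1$. By oddness, opposite edges cancel for an affine field. So $F_lx/\epsilon$ satisfies the first two conditions in (14), and strict monotonicity forces $\xi^l=F_lz$.

Let $\mathbf e$ be any unit vector, and use it as the first axis of the grid. Take $F_1,F_2$ with $F_1\mathbf e=F_2\mathbf e$, and take $\Phi_1=\Phi_2=b\otimes\mathbf e$ with $|b|=1$. The cochain $\Phi_lz$ is supported on edges parallel to $\mathbf e$, and on these edges $\tau^1=\tau^2$. Letting $\delta\to0$ in (14) gives $\sigma(p_0,F_1)\mathbf e=\sigma(p_0,F_2)\mathbf e$. Thus, for every direction $\mathbf e$, the vector $\sigma(p_0,F)\mathbf e$ depends only on $F\mathbf e$.

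In the standard basis, write $\sigma(p_0,F)\mathbf e_\beta=k_\beta(F\mathbf e_\beta)$. For $\beta\ne1$, the direction $\mathbf e_1+\mathbf e_\beta$ gives
$$k_1(a)+k_\beta(b)=k_1(a+b)+k_\beta(0)\qquad(a,b\in\mathbb R^n).$$
Setting $a=0$ shows that $A=k_\beta-k_\beta(0)$ does not depend on $\beta$. The identity then says that $A$ is additive. It is continuous, hence linear, and $\sigma(p_0,F)=AF+\sigma(p_0,0)$.

**Sufficiency in part 3.** Take $\mathcal T=A(\Pi p)\xi+A_0(\Pi p)z$. Strong monotonicity of $\sigma$ gives $A\xi\cdot\xi\ge\alpha|\xi|^2$, so $\mathcal T$ is a kernel. Its coefficients are bounded, so Brouwer's theorem gives a solution. For any solution, with $e=u^h-u$,
$$\tau^h-\Sigma z=A(\Pi\bar p^h)De+\big(\sigma(\Pi\bar p^h,\nabla u)-\Sigma\big)z+O(\epsilon).$$
Pair this with $De$, and use (3), Lemma 1 and (1):
$$\alpha\|De\|^2\le\big(\tfrac34\alpha\|De\|+C\eta\big)\|De\| .$$
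Hence $\|De\|\le C\eta$ and $\|\tau^h-\Sigma z\|\le C\eta$, which gives (4) for small $\eta$. $\square$
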